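\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Rat}{\mathcal{R}}
\newcommand{\xb}{\bar{x}}
\newcommand{\pb}{\bar{p}}
\newcommand{\Inf}{\mathrm{Inf}_{\Q}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\newcommand{\Test}{\mathrm{Test}}

\title{A strongly polynomial algorithm for the smallest enclosing ball of balls and related problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
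The infimum of $m$ points of $\RR^n$ with respect to the second-order cone encodes the smallest ball enclosing a family of balls, the smallest ball meeting all of them, and the largest ball inside their intersection. Cavaleiro and Alizadeh proved that a dual simplex-type method computes it in finitely many iterations. We give a deterministic algorithm that computes it exactly, with an optimal support set, in strongly polynomial time. The dimension is part of the input and no general position is assumed. The algorithm is a black-box reduction to linear programming, which was recently shown to be strongly polynomial.
\end{abstract}

\section{Introduction}

Write vectors of $\RR^n$, $n\ge2$, as $x=(x_0;\xb)$, and let $\Q=\{x:\norm{\xb}\le x_0\}$ be the second-order cone. For $\Pp=\{p_1,\dots,p_m\}\subset\RR^n$ we study the problem
\begin{equation}\label{primal}\tag{P}
\Inf(\Pp):=\max\{x_0:\ \norm{\pb_i-\xb}\le p_{i0}-x_0,\ \ i=1,\dots,m\}.
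\end{equation}
Cavaleiro and Alizadeh \cite{CA} call it the \emph{infimum of $\Pp$ with respect to $\Q$}. Their main theorem is that a dual simplex-type algorithm solves (\ref{primal}) after finitely many iterations, and they point out that no polynomial guarantee is known for it. Interior point methods also apply \cite{KMY,ZTS}, but their operation counts grow with the required accuracy. To our knowledge, all earlier bounds for exact algorithms that depend on $m$ and $n$ alone are superpolynomial (see Section~\ref{sec:geometric}).

We replace finiteness by a strongly polynomial bound. Our main result, Theorem~\ref{thm:main}, is the following.
\begin{quote}
\emph{The exact solution of (\ref{primal}) and an optimal support set can be found deterministically with $(m+n)^{O(1)}$ additions, subtractions, multiplications, divisions and comparisons, on numbers whose length is polynomial in the length of the input.}
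\end{quote}
The solution is returned in the form $x'+\sqrt{\Delta}\,x''$ with $x',x'',\Delta$ rational. No square root is ever evaluated.

What we prove is a strongly polynomial reduction to linear programming. The result then follows from the strongly polynomial linear programming algorithms of OpenAI \cite{OpenAI} and of Li, Tang and Fang \cite{LTF}. A reduction is needed because (\ref{primal}) is neither a linear nor a convex quadratic program. For instance, the smallest disc containing the unit disc and the point $(1,1)$ has the irrational center $\frac{2-\sqrt2}{4}(1,1)$. One does get a quadratic program by fixing $x_0=t$, but the relevant value $t^*=x_0^*$ is unknown. Megiddo's parametric search \cite{Meg79} deals with such a situation by simulating an algorithm at $t^*$, which requires control of the way its comparisons depend on $t$. We assume nothing of this kind. We show instead that a parametric complementarity problem can be solved at a value $t^*$ known only through comparisons, by polynomially many ordinary linear programs (Theorem~\ref{thm:sign}).

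The proof has two ingredients. The first is a search that finds the order of magnitude of an unknown quantity in a number of steps independent of the data. It rests on the pigeonhole argument of Siegel's lemma, which Strassen \cite{Strassen} applied to rapidly growing sequences. Our use of it resembles the use of Goemans' lemma by Radzik \cite{Radzik}, and a related count of minors appears in \cite{OpenAI} (see \cite[Section~4]{LTF}). The second ingredient is a scheme that learns the magnitudes of the coordinates of an optimal solution, using only constant-factor estimates of quantities that depend on $t^*$. Keeping upper bounds on an unknown solution is familiar from Chubanov \cite{Chubanov}, and measuring progress by irreversible events from Vavasis and Ye \cite{VY}.

Section~\ref{sec:geometric} lists the geometric problems covered and reviews earlier work. Section~\ref{sec:prelims} turns (\ref{primal}) into a parametric complementarity problem. Section~\ref{sec:algorithm} presents and analyzes the algorithm, and Section~\ref{sec:implementation} bounds the length of its numbers. Section~\ref{sec:consequences} gives consequences, including one for the dual algorithm of \cite{CA}.

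\section{Equivalent geometric problems}\label{sec:geometric}

Consider balls with centers $c_i\in\RR^{n-1}$ and radii $r_i\ge0$, and let $x^*$ solve (\ref{primal}). The following correspondences are from \cite{CA}.

\medskip\noindent\textbf{The smallest enclosing ball.}
For $p_i=(-r_i;c_i)$, the smallest ball containing all the given balls has center $\xb^*$ and radius $-x_0^*$. Megiddo \cite{Meg89} found it in linear time when $n$ is fixed. Fischer and G\"artner \cite{FG} gave exact algorithms whose bounds are exponential in $n$. Fischer \cite{Fischer}, building on \cite{Gartner}, obtained a randomized bound that is subexponential in $n$. Further finite primal and dual methods are due to Dearing and Cawood \cite{DC}.

When all radii are equal the problem is a convex quadratic program. For separable convex quadratic programs, Cui, Li and Miao \cite{CLM} bound the number of operations in terms of the encoding length of the constraint matrix. Pivoting is delicate already in this setting: Wolfe's minimum-norm-point method, a relative of the algorithm of \cite{CA}, is exponential under the usual insertion rules \cite{DM}.

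\medskip\noindent\textbf{The smallest intersecting ball and the largest enclosed ball.}
Take $p_i=(r_i;c_i)$. If $x_0^*\le0$, then $\xb^*$ and $-x_0^*$ describe the smallest ball meeting every given ball. If $x_0^*>0$, then $\xb^*$ and $x_0^*$ describe the largest ball contained in all of them. Approximation algorithms for the former problem in high dimension are discussed in \cite{ZT}.

\medskip\noindent\textbf{The mixed problem.}
Using points of both kinds gives the smallest ball that contains some of the balls and meets the others.

\section{Preliminaries}\label{sec:prelims}

An \emph{operation} is one of $+,-,\times,/$ or a comparison. An algorithm with rational input is \emph{strongly polynomial} if the number of its operations is polynomial in the number of input entries, and every number it produces has encoding length polynomial in that of the input. Gaussian elimination is strongly polynomial \cite{Edmonds}. The only other algorithm we need is the following.

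\begin{theorem}[{\cite{OpenAI}, \cite[Theorem 1]{LTF}}]\label{thm:lp}
There is a deterministic strongly polynomial algorithm that, given a linear program, returns an optimal solution or certifies that the program is infeasible or unbounded.
\end{theorem}

\subsection{Optimality conditions}

Define
\[
f_i(\xb,t)=\norm{\xb-\pb_i}^2-(p_{i0}-t)^2,\qquad F(t)=\min_{\xb}\max_i f_i(\xb,t),
\]
and let $t_-=\min_i(p_{i0}-\norm{\pb_i}_1)$ and $t_+=\min_i p_{i0}$.

\begin{lemma}\label{lem:F}
\begin{enumerate}[(a)]
\item For every real $t$, the minimum defining $F(t)$ is attained at exactly one point. A point $\xb$ is this minimizer if and only if it is a convex combination of those $\pb_i$ for which $f_i(\xb,t)$ is largest.
\item On $(-\infty,t_+]$ the function $F$ is strictly increasing and has a unique zero $t^*$, and $t^*\ge t_-$. The unique solution of (\ref{primal}) is $x^*=(t^*;\xb^*)$, where $\xb^*$ is the minimizer at $t^*$.
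\end{enumerate}
\end{lemma}

\begin{proof}
The function $\max_i f_i(\cdot,t)$ is strictly convex and coercive. Its subdifferential is the convex hull of the vectors $2(\xb-\pb_i)$ over the maximizing indices. This gives (a).

Every $f_i$ increases strictly with $t$ for $t\le t_+$, and hence so does $F$. The function $F(t)+t^2$ is a finite partial minimum of a jointly convex function, so $F$ is continuous. We have $F(t_+)\ge0$, and $\xb=0$ shows that $F(t_-)\le0$. Finally, $(t;\xb)$ is feasible for (\ref{primal}) exactly when $t\le t_+$ and $\max_i f_i(\xb,t)\le0$.
\end{proof}

Following \cite{CA}, a nonempty set $\Ss\subseteq\Pp$ is a \emph{support set} if none of its proper subsets has the same value of $\Inf$. It is \emph{optimal} if moreover $\Inf(\Ss)=\Inf(\Pp)$.

\subsection{The definition of a complementarity system}

Let $N$ be even, and let the indices $1,\dots,N$ be split into pairs $\{k,k'\}$. For $z,w\in\RR^N$ put
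\[
\pair zw=\sum_{k=1}^N z_kw_{k'},\qquad g(z)=\pair zz .
\]
This bilinear form is symmetric and indefinite. It is nonnegative on nonnegative vectors. We call $g(z)$ the \emph{gap} of $z$.

\begin{definition}
A \emph{complementarity system} is a family of polyhedra
\[
Z(t)=\{z\in\RR^N:\ Mz=b+tb',\ z\ge0\},\qquad t\in\RR,
\]
together with a $d\times N$ matrix $X$. All data are rational, $M$ has full row rank, and
\begin{enumerate}[(i)]
\item $\pair hh=\norm{Xh}^2$ whenever $Mh=0$;
\item for every real $t$ there is a $z\in Z(t)$ with $g(z)=0$. Such a $z$ is a \emph{solution at $t$}.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:system}
Let $z=(y;s)\in\RR^{2m}$, with $y_i$ paired with $s_i$. Write $\xb=\sum_iy_i\pb_i$ and $Xz=2\xb$. The conditions
\begin{equation}\label{eq:kkt}
z\ge0,\qquad \sum_i y_i=1,\qquad s_i+f_i(\xb,t)=s_1+f_1(\xb,t)\quad(i=2,\dots,m)
\end{equation}
define a complementarity system. For any solution at $t$, the point $\xb$ is the minimizer of Lemma~\ref{lem:F}(a), and $F(t)=s_1+f_1(\xb,t)$.
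\end{lemma}

\begin{proof}
The terms $\norm{\xb}^2$ and $t^2$ cancel in (\ref{eq:kkt}). So the equations are linear, with $t$ only on the right-hand side. They are independent, because for $i\ge2$ the variable $s_i$ occurs in just one of them. If $h=(\dot y;\dot s)$ solves the homogeneous equations and $\dot x=\sum_i\dot y_i\pb_i$, then $\sum_i\dot y_i=0$ and $\dot s_i-2\pb_i^T\dot x$ does not depend on $i$. Hence $\pair hh=2\dot y^T\dot s=4\norm{\dot x}^2$, which is (i).

In a solution, $s_i=0$ whenever $y_i>0$. Thus the common value of $s_i+f_i(\xb,t)$ is $\max_if_i(\xb,t)$, and $y$ is supported on maximizing indices. This is the condition of Lemma~\ref{lem:F}(a). Conversely, the convex combination in that lemma, with $s_i=F(t)-f_i(\xb,t)$, is a solution. This gives (ii).
\end{proof}

Consider any complementarity system and any real $t^*$. For the analysis, fix a solution $z^*$ at $t^*$, and for $z\in Z(t^*)$ put
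\[
\lambda(z)=\pair{z^*}{z}\ge0,\qquad \eta(z)=X(z-z^*).
\]
Polarizing (i) gives $\pair{z-z^*}{w-z^*}=\eta(z)^T\eta(w)$. Therefore, for all $z,w\in Z(t^*)$,
\begin{equation}\label{eq:identity}
\pair zw=\lambda(z)+\lambda(w)+\eta(z)^T\eta(w),\qquad g(z)=2\lambda(z)+\norm{\eta(z)}^2 .
\end{equation}
In particular $\lambda(z)\le g(z)/2$ and $\norm{\eta(z)}\le\sqrt{g(z)}$.

\subsection{Computing with an unknown parameter}

We are given a bounded interval $[t_-,t_+]$ with rational ends that contains $t^*$. A \emph{sign oracle} returns, for a rational $q$, the sign of $t^*-q$. An \emph{estimate} of a real number $a\ge0$ is a rational $\tilde a\in[a,2a]$. Tildes always denote estimates, taken coordinatewise for vectors. A \emph{distance oracle} returns both the sign of $t^*-q$ and an estimate of $|t^*-q|$.

We assume a distance oracle until Theorem~\ref{thm:sign}, where it is replaced by a sign oracle. A procedure is \emph{efficient} if it uses polynomially many operations, oracle calls and linear programs, each of polynomial dimensions. Here ``polynomial'' refers to the dimensions of its input. Encoding lengths are treated in Section~\ref{sec:implementation}.

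An \emph{affine number} is a number $\alpha+\beta t^*$, stored as the rational pair $(\alpha,\beta)$. If $\beta\ne0$, one query at $-\alpha/\beta$ gives its sign and an estimate of its absolute value. Then $O(\log(2K))$ bisection steps improve the factor $2$ to $1+1/K$. Since $(4/3)^2<2$, we can estimate any sum or maximum of products of two nonnegative affine numbers. This covers $\pair zw$ and $g(z)$ for nonnegative vectors with affine entries, and in particular it decides whether $g(z)=0$.

We can also estimate $\norm h$ when $h\in\RR^d$ has affine entries. Approximate each $|h_l|$ from above within a factor $1.1$. Take the largest approximation, and multiply it by $3/2$ until its square is at least the sum of the squared approximations. This takes $O(\log(2d))$ multiplications, and the result lies between $\norm h$ and $1.65\norm h$.

We shall work with polyhedra of the form
\begin{equation}\label{eq:Pi}
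\Pi(t)=\{z\in\RR^{N'}:\ Cz=e+te',\ z\ge0\},
\end{equation}
where the data are rational and $C$ has full row rank. A column basis $\B$ of $C$ determines a basic solution $z^\B(t)$, which is an affine function of $t$. A \emph{vertex} is a point $z^\B(t^*)\ge0$. It is always stored as its basis.

\begin{lemma}\label{lem:round}
Let $z\in\Pi(t^*)$ have affine entries. One can efficiently find
\begin{enumerate}[(a)]
\item for a given rational $c\ge0$, a vertex $v$ with $c^Tv\le c^Tz$ whose support lies in that of $z$;
\item a vertex $v$ with $v\le 2N'z$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose the columns of $C$ in the support of $z$ are dependent. Take a nonzero $h\in\ker C$ supported there. Since $c\ge0$, its sign can be chosen so that $c^Th\le0$ and $h$ has a negative entry. Move along $h$ until a coordinate vanishes. The ratio test compares affine numbers, and the new point has affine entries. After at most $N'$ moves the columns in the support are independent, and we extend them to a basis.

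(b) Apply (a) with $c_k=1/\tilde z_k$ on the support of $z$ and $c_k=0$ elsewhere. Then $c^Tv\le N'$, so $v_k\le N'\tilde z_k$ for all $k$.
\end{proof}

\section{Algorithm description}\label{sec:algorithm}

The algorithm looks for a vertex of $Z(t^*)$ with zero gap. It keeps upper bounds $u_k\ge z_k^*$, and a set $J$ of indices whose bounds may be nearly exact. The known function
\begin{equation}\label{eq:A}
A(z)=\sum_{k\in J}u_kz_{k'}
\end{equation}
serves as a model of the unknown function $\lambda$. The framework is as follows.
\begin{description}
\item[Initialization:] Set $J=\emptyset$ and $u_k=\infty$ for all $k$.
\item[Loop:] Perform a \emph{round}, which finds one of the following.
\begin{enumerate}[(a)]
\item A solution. Stop.
\item A vertex at which $A$ is much larger than $\lambda$. Remove an index from $J$.
\item A vertex at which $A$ is less than $\lambda/2$. Improve the bounds and reset $J$.
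\end{enumerate}
\end{description}
We first develop the tools from which a round is built.

\subsection{The scale search}

For $\xi\in\RR^\nu$ and an integer $D\ge1$, let $\Rat(\xi,D)$ be the set of nonnegative numbers $f(\xi)/h(\xi)$ with $h(\xi)\ne0$. Here $f$ and $h$ range over the integer polynomials of degree at most $D$ whose coefficients have absolute values summing to at most $2^D$. Products and quotients of two positive elements of $\Rat(\xi,D)$ lie in $\Rat(\xi,2D)$. The next lemma is useful because its bound does not depend on $\xi$.

\begin{lemma}\label{lem:chain}
If $R_1,\dots,R_T\in\Rat(\xi,D)$ satisfy $R_1\ge2$ and $R_{j+1}\ge R_j^{3/2}$, then $T=O(\nu^2\log(2\nu D))$.
\end{lemma}

\begin{proof}
Put $\ell=\nu+2$, $E=(4\ell D)^{\nu+1}$ and $Y=\ell ED$. Suppose that $T>(\nu+1)\lceil\log_{3/2}E\rceil$. Then there is a subsequence $U_1,\dots,U_\ell$ with $U_1\ge2$ and $U_{i+1}\ge U_i^E$. Write $U_i=f_i(\xi)/h_i(\xi)$ as in the definition of $\Rat(\xi,D)$. For $a\in\{0,\dots,E-1\}^\ell$ consider the polynomial
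\[
H_a=\prod_{i=1}^\ell f_i^{a_i}h_i^{E-a_i}.
\]
Its degree is at most $Y$, and its coefficients are at most $2^Y$ in absolute value. There are at most $(2Y)^\nu$ monomials of degree at most $Y$. In the sum of any subfamily of the $H_a$, each coefficient has absolute value at most $E^\ell2^Y\le2^{2Y}$, and so takes one of at most $2^{3Y}$ values. Since
\[
3Y(2Y)^\nu<(4Y)^{\nu+1}=E^\ell,
\]
there are fewer possible sums than subfamilies, and two different subfamilies have the same sum. Evaluating at $\xi$ and dividing by $\prod_ih_i(\xi)^E$, we get two different subfamilies of the numbers $U^a=\prod_iU_i^{a_i}$ with the same sum.

Order the numbers $U^a$ by the integer $\sum_ia_iE^{i-1}$. The ratio of two consecutive ones has the form $U_i/\prod_{l<i}U_l^{E-1}$. This expression equals $U_1\ge2$ for $i=1$, and it is nondecreasing in $i$ because $U_{i+1}\ge U_i^E$. So each $U^a$ exceeds the sum of all earlier ones, and different subfamilies have different sums. This is a contradiction.
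\end{proof}

\begin{lemma}[Scale search]\label{lem:search}
Let $V$ be a finite set, let $\varphi:V\to\Rat(\xi,D)$ have minimum $\varphi^*$, and let $\kappa\ge2$ be an integer. Suppose that we know one element of $V$ and can estimate $\varphi$. Suppose also that, for rational $\theta\ge0$, a procedure $\Test(\theta)$ either returns some $v\in V$ with $\varphi(v)\le\kappa\theta$ or fails, and that it fails only if $\varphi^*>\theta$. Then $O(\nu^4\log^2(2\nu D))$ tests, estimates and operations suffice to find $v\in V$ with $\varphi(v)\le\kappa^8\varphi^*$.
\end{lemma}

\begin{proof}
If $\Test(0)$ succeeds we are done. Otherwise $\varphi^*>0$, and we work in passes. A pass starts from some $v_0\in V$. Writing $\varphi_j=\varphi(v_j)$, it computes $v_{j+1}=\Test(\theta_j)$ for
\[
\theta_0=\tilde\varphi_0/\kappa^8,\qquad \theta_j=\tilde\varphi_j^{\,2}/\tilde\varphi_0\quad(j\ge1),
\]
until a test fails. If $\Test(\theta_0)$ fails, then $\varphi_0<\kappa^8\varphi^*$ and we output $v_0$. If $\Test(\theta_j)$ fails with $j\ge1$, the next pass starts from $v_j$.

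Within a pass, put $R_j=\varphi_0/\varphi_j\in\Rat(\xi,2D)$. Then $R_1\ge\kappa^7/2\ge\kappa^6$, and inductively
\[
R_{j+1}\ge R_j^2/(4\kappa)\ge R_j^2/\kappa^3\ge R_j^{3/2}.
\]
So Lemma~\ref{lem:chain} bounds the length of the pass.

To each pass attach the number $G=\varphi_0/\varphi^*\in\Rat(\xi,2D)$. Consider a pass that ends with a failure at $j\ge1$, and let $G'=\varphi_j/\varphi^*$ be the number of the next pass. We have $G\ge R_1\ge64$. The failure gives $\varphi^*>\varphi_j^2/(2\varphi_0)$, so $(G')^2<2G\le G^{7/6}$, and hence $G\ge(G')^{3/2}$. Lemma~\ref{lem:chain}, applied to the numbers $G$ of such passes in reverse order, bounds the number of passes.
\end{proof}

The search never uses the vector $\xi$. We may therefore include $t^*$ among its coordinates.

\subsection{Three procedures that return vertices}

\begin{lemma}[Linear objectives]\label{lem:linear}
Let $\Pi$ be as in (\ref{eq:Pi}), let $c\ge0$ be rational, and let $K\ge1$ be a polynomially bounded integer. One can efficiently either determine that $\Pi(t^*)$ is empty, or find a vertex $v$ with
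\[
c^Tv\le(1+1/K)\min\{c^Tz:z\in\Pi(t^*)\}.
\]
\end{lemma}

\begin{proof}
Let $V$ be the set of vertices and $\varphi(v)=c^Tv$. If $\Pi(t^*)$ is nonempty, the minimum in the statement is $\varphi^*$. By Cramer's rule, $\varphi$ takes values in $\Rat(\xi,D)$, where $\xi$ lists $t^*$ and the entries of $C,e,e',c$, and $D=O((N')^2)$.

To perform $\Test(\theta)$, minimize and maximize $t$ over
\[
\{(t,z):\ t_-\le t\le t_+,\ z\in\Pi(t),\ c^Tz\le\theta\}.
\]
These are two linear programs with known rational data. Fail if they are infeasible, or if $t^*$ is not between their optimal values. Otherwise the segment joining the two optimal solutions contains a point $(t^*,z)$, and $z$ has affine entries. Lemma~\ref{lem:round}(a) then gives a vertex of value at most $\theta$. The same test without the constraint $c^Tz\le\theta$ decides emptiness and provides a first vertex.

Lemma~\ref{lem:search} with $\kappa=2$ yields a vertex $v$ with $\tilde\varphi(v)/2^9\le\varphi^*\le\varphi(v)\le\tilde\varphi(v)$. Bisecting this interval with $O(\log(2K))$ further tests gives the required accuracy.
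\end{proof}

From now on, ``vertex'' means a vertex of $Z(t^*)$. Put $\Gamma=(64N^2)^8$.

\begin{lemma}[Mixed objectives]\label{lem:mixed}
Let $A$ and $W$ be linear functions with nonnegative rational coefficients, and let $\Phi=\max\{A,W^2\}$. One can efficiently find a vertex $v$ such that $\Phi(v)\le\Gamma\,\Phi(w)$ for every vertex $w$.
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:search} to $\Phi$ on the vertices, with $\kappa=64N^2$. As before, Cramer's rule shows that the values lie in a set $\Rat(\xi,D)$ with $\nu$ and $D$ polynomial. They can be estimated, and Lemma~\ref{lem:linear} provides a first vertex.

For $\Test(\theta)$, use Lemma~\ref{lem:linear}, with a slack variable, to minimize $W$ within a factor $2$ over $\{z\in Z(t^*):A(z)\le\theta\}$. Fail if this set is empty, or if the point $z$ found has $\widetilde W(z)^2>16\theta$. If some vertex has $\Phi\le\theta$, then $W(z)\le2\sqrt\theta$ and the test does not fail. If the test does not fail, then $\Phi(z)\le16\theta$, and Lemma~\ref{lem:round}(b) gives a vertex $v\le2Nz$. This vertex has $\Phi(v)\le64N^2\theta$.
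\end{proof}

The next proof replaces the second-order cone by a polyhedral cone, an idea developed in \cite{BTN}. A crude approximation is enough here.

\begin{lemma}[Halving the gap]\label{lem:halve}
Given a vertex $w$, one can efficiently find a vertex $v$ with $g(v)\le g(w)/2$.
\end{lemma}

\begin{proof}
Let $\gamma=g(w)$, which we may assume positive. Put $\varepsilon=1/(200N^2)$ and $K=d/\varepsilon$. For $h\in\RR^d$, $\rho\ge0$ and $\sigma\in\RR^d_{\ge0}$, consider the inequalities
\begin{equation}\label{eq:cone}
\sum_l\sigma_l\le\rho,\qquad \sigma_l\ge2\zeta h_l-\zeta^2\rho\quad\text{for all $l$ and all }\zeta\in\{0,\pm\tfrac1K,\pm\tfrac2K,\dots,\pm1\}.
\end{equation}
If $\norm h\le\rho$, they hold with $\sigma_l=h_l^2/\rho$, or with $\sigma=0$ when $\rho=0$. Conversely, suppose they hold. Taking $\zeta=\pm1$ gives $|h_l|\le\rho$. When $\rho>0$, taking $\zeta$ nearest to $h_l/\rho$ gives $\rho\sigma_l\ge h_l^2-\rho^2/K^2$. In all cases, therefore, $\norm h^2\le(1+d/K^2)\rho^2\le(1+\varepsilon)\rho^2$.

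Compute a rational vector $\hat w$ with $w\le\hat w\le(1+\varepsilon)w$. For $j=0,1,\dots,1/\varepsilon$ consider the program
\[
\min\ \rho\quad\text{subject to}\quad z\in Z(t^*),\quad \pair z{\hat w}\le j\varepsilon\tilde\gamma,\quad (\ref{eq:cone})\text{ with }h=X(z-w).
\]
After adding slack variables it has the form (\ref{eq:Pi}), since the affine vector $w$ occurs only on the right-hand side. Solve each feasible program within a factor $1+\varepsilon$ by Lemma~\ref{lem:linear}. Replace each resulting $z$ by a vertex $v\le2Nz$, and return the vertex with the least estimated gap.

For the analysis let $\rho^*=\norm{\eta(w)}$, so that $\gamma=2\lambda(w)+(\rho^*)^2$. Take the least $j$ with $j\varepsilon\tilde\gamma\ge(1+\varepsilon)\lambda(w)$. Then $j\le1/\varepsilon$, and the $j$th program is feasible with $z=z^*$ and $\rho=\rho^*$. The point $z$ computed for it satisfies
\[
\pair zw\le(1+\varepsilon)\lambda(w)+2\varepsilon\gamma,\qquad \norm{X(z-w)}^2\le(1+\varepsilon)^3(\rho^*)^2 .
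\]
By property (i),
\[
g(z)=2\pair zw-\gamma+\norm{X(z-w)}^2\le\big((1+\varepsilon)^3-1+4\varepsilon\big)\gamma\le8\varepsilon\gamma .
\]
The corresponding vertex has gap at most $32N^2\varepsilon\gamma<\gamma/4$. So the vertex returned has gap at most $\gamma/2$.
\end{proof}

\subsection{The round}

By (\ref{eq:identity}), the gap of a point has a linear part and a quadratic part, and $A$ models only the first. A round deals with the second by collecting \emph{witnesses}, which are vertices with a substantial quadratic part. Each new witness is nearly orthogonal to the earlier ones, so there cannot be many.

\begin{theorem}\label{thm:round}
Let $A$ be a linear function with nonnegative rational coefficients. One can efficiently produce one of the following, together with its type:
\begin{enumerate}[(a)]
\item a \emph{solution}: a vertex with zero gap;
\item an \emph{excess}: a vertex $w$ with $A(w)>32N^2g(w)$;
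\item a \emph{deficit}: a vertex $z$ and a rational $\Lambda$ with $A(z)<\lambda(z)/2$ and $\lambda(z)\le\Lambda\le8\lambda(z)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Whenever a vertex with zero gap appears we return it. So assume that all gaps below are positive. Put $L=10^4N^2\Gamma$.

At step $j=1,2,\dots$ we have witnesses $z^1,\dots,z^{j-1}$ and positive rationals $\rho_1,\dots,\rho_{j-1}$. For each witness we fix an estimate $\tilde z^i$. Define
\[
W_j(z)=\sum_{i<j}\frac{\pair z{\tilde z^i}}{\rho_i},\qquad \Phi_j=\max\{A,W_j^2\}.
\]
Note that $\Phi_1\le\Phi_2\le\cdots$ on $Z(t^*)$. Let $z^j$ be the vertex given by Lemma~\ref{lem:mixed} for $\Phi_j$, and let $g_j=g(z^j)$. If $\tilde g_j<2L\,\widetilde\Phi_j(z^j)$, go to the final step below. Otherwise
\begin{equation}\label{eq:large}
g_j\ge L\,\Phi_j(z^j),
\end{equation}
and we examine $z^j$.

\smallskip\noindent\emph{Examining $z^j$.}
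Apply Lemma~\ref{lem:halve} seven times to get a vertex $v$ with $g(v)\le g_j/100$. Then $\norm{\eta(v)}\le\sqrt{g_j}/10$. Let $\rho_j$ be an estimate of $\norm{X(z^j-v)}=\norm{\eta(z^j)-\eta(v)}$.

Suppose first that $\rho_j^2\le\tilde g_j/8$. Then $\rho_j\le\sqrt{g_j}/2$, so $\norm{\eta(z^j)}\le0.6\sqrt{g_j}$. By (\ref{eq:identity}) we get $0.32\,g_j\le\lambda(z^j)\le g_j/2$. Since $A(z^j)\le g_j/L$, the pair $(z^j,\tilde g_j/2)$ is a deficit, and we return it.

Otherwise $\rho_j^2>g_j/8$. Also $\rho_j\le2.2\sqrt{g_j}$ by the triangle inequality. Thus
\begin{equation}\label{eq:rho}
\sqrt{g_j}/3\le\rho_j\le3\sqrt{g_j}.
\end{equation}
We accept $z^j$ as a witness and go to step $j+1$.

\smallskip\noindent\emph{There are at most $N$ witnesses.}
For witnesses $z^i,z^j$ with $i<j$, inequalities (\ref{eq:large}) and (\ref{eq:rho}) give
\[
0\le\pair{z^j}{z^i}\le\rho_iW_j(z^j)\le3\sqrt{g_ig_j/L}\le\frac{0.03}{N}\sqrt{g_ig_j}.
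\]
With $N+1$ witnesses, the matrix with entries $\pair{z^i}{z^j}/\sqrt{g_ig_j}$ would have unit diagonal and be strictly diagonally dominant, hence nonsingular. This is impossible, since $N+1$ vectors of $\RR^N$ are linearly dependent.

\smallskip\noindent\emph{The final step.}
Here $j\le N+1$ and $g_j<4L\,\Phi_j(z^j)$. Start from the vertex of least estimated gap among $z^1,\dots,z^j$. Applying Lemma~\ref{lem:halve} $O(\log N)$ times gives a vertex $w$ with
\[
g(w)\le\frac{\min_{i\le j}g_i}{4L^2\Gamma}.
\]
Put $\mu=\Phi_j(w)$. By the choice of $z^j$,
\begin{equation}\label{eq:mu}
\mu\ge\frac{\Phi_j(z^j)}{\Gamma}\ge\frac{g_j}{4L\Gamma}\ge L\,g(w)>0 .
\end{equation}
For $i<j$, the number $\Phi_i(z^i)$ is at most $\Gamma\,\Phi_i(w)\le\Gamma\mu$, and it is also at most $g_i/L$. Taking the geometric mean of these two bounds,
\begin{equation}\label{eq:Ai}
A(z^i)\le\Phi_i(z^i)\le\frac{\sqrt{\mu g_i}}{100N}.
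\end{equation}

Consider the numbers $A(w)$ and $\big(N\pair w{\tilde z^i}/\rho_i\big)^2$ for $i<j$. The largest of them is at least $\mu$. Select the one with the largest estimate, which is then at least $\mu/2$. If it is $A(w)$, then $A(w)\ge Lg(w)/2$ by (\ref{eq:mu}), and we return $w$ as an excess.

Otherwise the selected number belongs to some $i<j$. Put $\pi=\pair w{z^i}$. By (\ref{eq:rho}),
\[
\pi\ge\frac{\pair w{\tilde z^i}}2\ge\frac{\rho_i\sqrt{\mu/2}}{2N}\ge\frac{\sqrt{\mu g_i}}{9N}>0 .
\]
By (\ref{eq:identity}), the inequality $g(w)\le g_i$, and (\ref{eq:mu}),
\[
|\pi-\lambda(z^i)|\le\frac{g(w)}2+\sqrt{g(w)g_i}\le\frac32\sqrt{\frac{\mu g_i}{L}}\le0.135\,\pi .
\]
Finally, (\ref{eq:Ai}) gives $A(z^i)\le0.09\,\pi$. Hence $(z^i,2\tilde\pi)$ is a deficit, and we return it.
\end{proof}

\subsection{Pseudo-code}

Algorithm~\ref{alg} states the main loop in full.

\begin{algorithm}[ht]
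\caption{Solving a complementarity system at $t^*$}\label{alg}
\begin{algorithmic}[1]
\Require A complementarity system, an interval containing $t^*$, and a distance oracle.
\Ensure A basis $\B$ such that $z^\B(t^*)$ is a solution at $t^*$.
\State $J\gets\emptyset$; \ $u_k\gets\infty$ for $k=1,\dots,N$.
\Loop
\State Apply Theorem~\ref{thm:round} to the function $A$ of (\ref{eq:A}).
\If{the outcome is a solution}
\State \Return its basis.
\ElsIf{the outcome is an excess $w$}
\State Remove from $J$ an index $k$ with the largest estimate of $u_kw_{k'}$.
\Else\Comment{the outcome is a deficit $(z,\Lambda)$}
\State $u_k\gets\min\{u_k,\,2\Lambda/\tilde z_{k'}\}$ for every $k$ with $z_{k'}>0$.
\State $J\gets\{k:u_k<\infty\}$.
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\subsection{Correctness and complexity of the algorithm}

\begin{theorem}\label{thm:distance}
Algorithm~\ref{alg} stops after at most $(N+1)^2$ rounds. In particular, it is efficient.
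\end{theorem}

\begin{proof}
Call an index $k$ \emph{tight} if $u_k\le32Nz_k^*$. The bounds never increase, so a tight index stays tight. We show by induction that $u\ge z^*$ and that $J$ contains every tight index. Both statements hold at the start.

After an excess, the index $k$ that is removed satisfies
\[
u_kw_{k'}\ge\frac{A(w)}{2N}>16N\,g(w)\ge32N\lambda(w)\ge32Nz_k^*w_{k'} .
\]
So it is not tight.

After a deficit the bounds remain valid, because $2\Lambda/\tilde z_{k'}\ge\lambda(z)/z_{k'}\ge z_k^*$. The new set $J$ contains all indices with a finite bound, and hence all tight ones. This completes the induction.

Every deficit also creates a tight index. Before the update we have
\[
\sum_{k\in J}z_k^*z_{k'}\le A(z)<\lambda(z)/2,
\]
so some $k\notin J$ satisfies $z_k^*z_{k'}>\lambda(z)/(2N)$. This index was not tight, as it lay outside $J$. After the update, $u_k\le16\lambda(z)/z_{k'}<32Nz_k^*$.

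There are therefore at most $N$ deficits. An excess requires $J\ne\emptyset$ and shrinks $J$. So no excess precedes the first deficit, and at most $N$ consecutive excesses follow each deficit.
\end{proof}

If the parameter is a known rational $t$, the distance oracle is trivial. Thus Theorem~\ref{thm:distance} lets us solve the system at any given rational $t$ without an oracle. We use this to weaken the assumption on $t^*$.

\begin{theorem}\label{thm:sign}
Given a complementarity system, an interval $[t_-,t_+]$ containing $t^*$, and only a sign oracle for $t^*$, one can efficiently find a basis $\B$ such that $z^\B(t^*)$ is a solution at $t^*$.
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg}. We show that each distance query $q$ can be handled efficiently, either by answering it or by finding the required basis outright. In the latter case the whole computation halts. The sign oracle detects $q=t^*$. The cases $q<t^*$ and $q>t^*$ are symmetric, so let $q<t^*$.

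A \emph{breakpoint} is a zero of a nonconstant coordinate of $z^\B(\cdot)$, for any basis $\B$ of $M$. Let $V$ be the set of breakpoints greater than $t^*$, and let $\varphi(\tau)=\tau-q>0$. By Cramer's rule these values lie in $\Rat(\xi,D)$, where $\xi$ lists $q$ and the entries of $M,b,b'$, and $D=O(N^2)$.

Let $\Test(\theta)$ fail exactly when $q+\theta<t^*$. In that case all values of $\varphi$ exceed $\theta$. Otherwise solve the system at the known value $t=q+\theta\ge t^*$, obtaining a basis $\B$. Let $\alpha$ be the largest zero, not exceeding $t$, of a nonconstant coordinate of $z^\B(\cdot)$, with $\alpha=-\infty$ if there is none. The sign of each coordinate is constant on $(\alpha,t]$. By continuity, $z^\B(t')$ is a solution at $t'$ for all real $t'$ with $\alpha\le t'\le t$. If $\alpha\le t^*$, halt with $\B$. Otherwise $\alpha\in V$ and $\varphi(\alpha)\le\theta$, and the test returns $\alpha$.

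Suppose that no test halts. Then $\Test(t_+-q)$ provides an element of $V$, and Lemma~\ref{lem:search} with $\kappa=2$ finds $\tau\in V$ with $\varphi(\tau)\le2^8\varphi^*$. Now run $\Test(\varphi(\tau)/2^9)$. It cannot return an element of $V$, so it fails. Hence
\[
\varphi(\tau)/2^9<t^*-q<\varphi(\tau).
\]
Sign queries at $q+\varphi(\tau)/2^i$ for $i=1,\dots,8$ now give an estimate of $t^*-q$.
\end{proof}

\begin{theorem}[Main theorem]\label{thm:main}
There is a deterministic strongly polynomial algorithm that, given rational points $p_1,\dots,p_m\in\RR^n$, returns an optimal support set of at most $n$ points, a rational $\Delta\ge0$, and rational vectors $x',x''$ such that $x'+\sqrt\Delta\,x''$ is the solution of (\ref{primal}).
\end{theorem}

\begin{proof}
Use the system of Lemma~\ref{lem:system}, with $N=2m$ and $d=n-1$, and take $t^*,t_-,t_+$ as in Lemma~\ref{lem:F}. A sign oracle is obtained as follows. If $q>t_+$, then $t^*<q$. Otherwise solve the system at the known value $q$, and compute $F(q)$ by Lemma~\ref{lem:system}. By Lemma~\ref{lem:F}(b), the number $t^*-q$ has the sign of $-F(q)$. Theorem~\ref{thm:sign} now gives a basis $\B$ such that $z^\B(t)=(y(t);s(t))$ is a solution at $t=t^*$. Put $\xb(t)=\sum_iy_i(t)\pb_i$. Then $x^*=(t^*;\xb(t^*))$.

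It remains to write down $t^*$. Compare it with the zeros of the nonconstant coordinates of $z^\B(\cdot)$. If it equals one of them, it is a known rational. Otherwise $z^\B(t)$ is a solution for all $t$ near $t^*$. On this neighborhood, $F$ agrees with $s_1(t)+f_1(\xb(t),t)$, which is a known polynomial of degree at most two. This polynomial vanishes at $t^*$, and it is not constant because $F$ increases strictly to the left of $t^*$. If it is quadratic, a sign query at the mean of its roots, which is rational, tells which root is $t^*$. Since $\xb(t)$ is affine, we obtain $x^*$ in the stated form.

Let $\Ss=\{p_i:y_i(t^*)>0\}$. The column of $M$ belonging to $y_i$ is the image of $(1;\pb_i)$ under a fixed linear map. These columns are independent for $p_i\in\Ss$, so the corresponding $\pb_i$ are affinely independent and $|\Ss|\le n$. We have $f_i(\xb^*,t^*)=0$ for $p_i\in\Ss$, and $\xb^*$ is a convex combination of these $\pb_i$ with positive weights. By Lemma~\ref{lem:F}, the point $x^*$ solves the problem for $\Ss$. A proper subset of $\Ss$ with the same value would have the same solution, by uniqueness. Then $\xb^*$ would lie in the convex hull of fewer of the $\pb_i$, contradicting affine independence. So $\Ss$ is an optimal support set.

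Altogether we have used $(m+n)^{O(1)}$ operations and linear programs of dimensions $(m+n)^{O(1)}$. By Lemma~\ref{lem:size} below, all numbers involved have polynomial length. Theorem~\ref{thm:lp} completes the proof.
\end{proof}

\section{Implementation details}\label{sec:implementation}

Encoding lengths could grow exponentially if the numerical output of one iteration were passed to the next. We prevent this by storing vertices as bases, and by computing each estimate afresh from the bases and data that define the quantity being estimated.

\begin{lemma}\label{lem:size}
All numbers in the algorithm of Theorem~\ref{thm:main}, including the data of its linear programs, have length polynomial in the length of $\Pp$.
\end{lemma}

\begin{proof}
The procedures are nested to a constant depth. Indeed, the run of Algorithm~\ref{alg} at $t^*$ calls the oracles, these call runs at known parameter values, and those runs need no oracle. It therefore suffices to check that each procedure keeps its numbers polynomial in the length of its own input and of $\Pp$, assuming this for the procedures it calls.
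\begin{itemize}
\item An estimate of an affine number, of a sum or maximum of products, or of a norm is formed from oracle answers at points determined by the given affine numbers, followed by logarithmically many bisections or multiplications by $3/2$. A nonzero answer of the distance oracle in Theorem~\ref{thm:sign} has the form $|\tau-q|/2^i$, where $\tau$ is a breakpoint and $0\le i\le8$.
\item In Lemma~\ref{lem:round}, each direction $h$ comes from Gaussian elimination on columns of $C$. A move applies the rational linear map $z\mapsto z-(z_k/h_k)h$ to the two coefficient vectors of $z$. A product of at most $N'$ such maps has polynomial length.
\item In Lemma~\ref{lem:search}, every threshold is formed from $\kappa$ and the estimates of at most two elements of $V$. In all our applications these elements are bases or breakpoints of data that stay fixed during the search. The solutions of the linear programs are discarded once a basis has been extracted. The final bisection in Lemma~\ref{lem:linear} adds $O(\log(2K))$ bits.
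\item The input and output of Lemma~\ref{lem:halve} are bases of $M$, so nothing accumulates when it is repeated.
\item In a round, each of $\tilde z^i$, $\rho_i$ and $\Lambda$ is, up to a constant factor, an estimate of a quantity determined by at most two bases of $M$. Their lengths thus have a polynomial bound that does not depend on $A$ or on earlier steps. Every finite $u_k$ is twice a quotient of two such numbers, and every coefficient of $W_j$ is a sum of at most $N$ such quotients.
\end{itemize}
The output is computed from a single basis of $M$.
\end{proof}

The degree of the resulting polynomial bound is very large, and we have made no attempt to reduce it. The algorithm is not meant to compete with that of \cite{CA} in practice, and we report no experiments.

\section{Consequences}\label{sec:consequences}

\noindent\textbf{Linear dependence on the number of balls.}
Problem (\ref{primal}) is of LP-type, because its solution is unique, and its combinatorial dimension is at most $n$. Clarkson's randomized algorithm \cite{Clarkson,GW} solves such a problem with an expected number of $O(nm+n^3\sqrt m\log m)$ violation tests and $O(n^2\log m)$ basis computations on $O(n^2)$ constraints. A violation test for a point $x'+\sqrt\Delta\,x''$ takes $O(n)$ operations. A basis computation takes $n^{O(1)}$ operations by Theorem~\ref{thm:main}. Since $n^{O(1)}\sqrt m\log m=O(m)+n^{O(1)}$, we get the following.

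\begin{corollary}
Problem (\ref{primal}), and hence every problem of Section~\ref{sec:geometric}, can be solved exactly with $O(mn^2)+n^{O(1)}$ expected operations and random choices.
\end{corollary}

\noindent\textbf{The weighted center.}
Given rational points $c_i$ and rational weights $\omega_i>0$, one asks for the point $\xb$ that minimizes $\max_i\omega_i\norm{\xb-c_i}$. Megiddo \cite{Meg89} also solved this problem in fixed dimension.

\begin{corollary}
The weighted Euclidean center can be computed exactly in strongly polynomial time, with the dimension part of the input.
\end{corollary}

\begin{proof}
Take $\pb_i=c_i$ and $f_i(\xb,t)=\norm{\xb-c_i}^2-t/\omega_i^2$. Lemmas~\ref{lem:F}(a) and~\ref{lem:system} hold with the same proofs. Now $F$ is strictly decreasing. Its zero $t^*$ is the square of the optimal value, and it lies in $[0,\max_i\omega_i^2\norm{c_i}^2]$. The sign of $t^*-q$ is that of $F(q)$, and $t^*$ and $\xb(t^*)$ are found as in the proof of Theorem~\ref{thm:main}.
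\end{proof}

\noindent\textbf{A short run of the dual simplex-type algorithm.}
The algorithm of \cite{CA} may start at any one-point support set. An iteration takes a support set $\Ss$ and a point $p$ whose constraint is violated by the solution for $\Ss$. It returns a support set contained in $\Ss\cup\{p\}$ with a strictly smaller value of $\Inf$ \cite[Section~4]{CA}.

\begin{corollary}
One can compute, in strongly polynomial time, a starting point and a sequence of entering points with which the algorithm of \cite{CA} reaches the optimum in at most $n-1$ iterations, without ever dropping a point.
\end{corollary}

\begin{proof}
Let $\Ss_r$ be an optimal support set, of size $r\le n$. For $k=r,\dots,2$, choose $p\in\Ss_k$ minimizing $\Inf(\Ss_k\setminus\{p\})$, and set $\Ss_{k-1}=\Ss_k\setminus\{p\}$. This takes $O(n^2)$ applications of Theorem~\ref{thm:main}. The resulting quadratic irrationals are compared by squaring.

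We claim that $\Ss_{k-1}$ is a support set whenever $\Ss_k$ is. Otherwise, for some $p'\in\Ss_{k-1}$,
\[
\Inf(\Ss_k\setminus\{p'\})\le\Inf(\Ss_k\setminus\{p,p'\})=\Inf(\Ss_k\setminus\{p\})\le\Inf(\Ss_k\setminus\{p'\}).
\]
By uniqueness the three problems then have the same solution. That solution is feasible for all of $\Ss_k$, which contradicts the fact that $\Ss_k$ is a support set.

Since $\Inf(\Ss_k)<\Inf(\Ss_{k-1})$, the point $p$ may enter at $\Ss_{k-1}$. Every nonempty proper subset of $\Ss_k$ has value at least $\Inf(\Ss_{k-1})$, so the iteration must return $\Ss_k$. Thus the run from $\Ss_1$ visits $\Ss_2,\dots,\Ss_r$.
\end{proof}

This choice of pivots is made after the problem has been solved. It gives no bound for the most-violated rule used in the experiments of \cite{CA}, nor for runs that begin at a prescribed support set.

\begin{thebibliography}{99}\small
\bibitem{BTN} A.~Ben-Tal and A.~Nemirovski, \emph{On polyhedral approximations of the second-order cone}, Math. Oper. Res., 26 (2001).
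\bibitem{CA} M.~Cavaleiro and F.~Alizadeh, \emph{A dual Simplex-type algorithm for the smallest enclosing ball of balls and related problems}, arXiv:1812.01236, 2018.
\bibitem{Chubanov} S.~Chubanov, \emph{A polynomial projection algorithm for linear feasibility problems}, Math. Program., 153 (2015).
\bibitem{Clarkson} K.~L. Clarkson, \emph{Las Vegas algorithms for linear and integer programming when the dimension is small}, J. ACM, 42 (1995).
\bibitem{CLM} B.~Cui, H.~Li, and X.~Miao, \emph{Extending Tardos's theorem to separable convex quadratic programming}, arXiv:2610.07465, 2026.
\bibitem{DC} P.~M. Dearing and M.~Cawood, \emph{Primal and dual algorithms for the minimum covering Euclidean ball of a set of Euclidean balls in $\RR^n$}, arXiv:2001.05374, 2020.
\bibitem{DM} Y.~Disser and N.~Mosis, \emph{Wolfe's minimum-norm-point method generalizes the simplex method}, arXiv:2611.12680, 2026.
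\bibitem{Edmonds} J.~Edmonds, \emph{Systems of distinct representatives and linear algebra}, J. Res. Nat. Bur. Standards, 71B (1967).
\bibitem{Fischer} K.~Fischer, \emph{Smallest enclosing balls of balls: combinatorial structure and algorithms}, PhD thesis no.~16168, ETH Z\"urich, 2005.
\bibitem{FG} K.~Fischer and B.~G\"artner, \emph{The smallest enclosing ball of balls: combinatorial structure and algorithms}, Internat. J. Comput. Geom. Appl., 14 (2004).
\bibitem{Gartner} B.~G\"artner, \emph{A subexponential algorithm for abstract optimization problems}, SIAM J. Comput., 24 (1995).
\bibitem{GW} B.~G\"artner and E.~Welzl, \emph{Linear programming: randomization and abstract frameworks}, in Proc. STACS, 1996.
\bibitem{KMY} P.~Kumar, J.~S.~B. Mitchell, and E.~A. Y{\i}ld{\i}r{\i}m, \emph{Approximate minimum enclosing balls in high dimensions using core-sets}, ACM J. Exp. Algorithmics, 8 (2003).
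\bibitem{LTF} Y.~Li, J.~Tang, and C.~Fang, \emph{Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations}, arXiv:2612.15390, 2026.
\bibitem{Meg79} N.~Megiddo, \emph{Combinatorial optimization with rational objective functions}, Math. Oper. Res., 4 (1979).
\bibitem{Meg89} N.~Megiddo, \emph{On the ball spanned by balls}, Discrete Comput. Geom., 4 (1989).
\bibitem{OpenAI} OpenAI, manuscript on strongly polynomial linear programming, 2026; cited here through \cite{LTF}.
\bibitem{Radzik} T.~Radzik, \emph{Newton's method for fractional combinatorial optimization}, in Proc. FOCS, 1992.
\bibitem{Strassen} V.~Strassen, \emph{Polynomials with rational coefficients which are hard to compute}, SIAM J. Comput., 3 (1974).
\bibitem{VY} S.~A. Vavasis and Y.~Ye, \emph{A primal-dual interior point method whose running time depends only on the constraint matrix}, Math. Program., 74 (1996).
\bibitem{ZT} J.~Zheng and T.-S. Tan, \emph{Smallest intersecting and enclosing balls}, arXiv:2504.18178, 2025.
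\bibitem{ZTS} G.~Zhou, K.-C. Toh, and J.~Sun, \emph{Efficient algorithms for the smallest enclosing ball problem}, Comput. Optim. Appl., 30 (2005).
\end{thebibliography}

\end{document}
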